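# Cube Handling in Backgammon When Only the Local Jumps Are Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Higgins's jump model bases doubling decisions on local jump volatility. This paper asks how well a player can double from local information when nothing is known about later jumps. The equity after a taken double is assumed to be a martingale that the player observes, as in the linear formulas of Janowski and Higgins. A strategy is judged by its waste: the equity it gives up relative to a game without jumps.

A randomized rule that looks one turn ahead wastes at most $1/(1-N^{-1/(N-1)})$ times as much as a player who knows the law of the whole game, where $N$ is an explicit constant set by the payoffs. No rule with a fixed search depth guarantees a smaller factor. With no gammons and zero remote volatility, the factor is 2 for redoubles and 9/5 for initial doubles.

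Among one-turn rules, giving up either randomization or memory raises the best factor to exactly $N+1$. No finite factor is possible if both are given up, or if the player knows each jump's volatility but not its shape.

## 1. A doubling problem with unknown future jumps

*Background*

Keeler and Spencer(1) showed that when the probability of winning moves continuously, a player should double exactly at the cash point. Janowski(2) added gammons, together with a "cube life index" that discounts this perfect timing. Higgins(3) traced the discount to jumps in the win probability. He distinguished the local jump volatility, which a bot can compute by enumerating the next rolls, from the remote volatility that applies if the game turns around.

Since then Ju et al.(4) have solved variants of the continuous model, and Strehl(5) has trained cube decisions by self-play. Strehl reports that nearly all of the strongest engines still rely on Janowski's formulas.

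The value of waiting depends on all the later jumps near the cash point, and the next jump need say nothing about them. So how good can a doubling decision based on local information be? I know of no earlier guarantee that compares such a decision with best play without a model of the future jumps. This paper finds the best possible one, by reducing doubling to a rent-or-buy problem whose price compounds as rent is paid.

*The model*

Let $P_t$ be the cubeless probability of winning at turn $t$, and $C_t$ the cubeless equity. In Janowski's model the equity after a double and a take, in units of the current cube, is

$$X_t=2C_t-x(1-P_t),$$

where $x\in[0,1]$ is the opponent's cube life index. Higgins's linear approximation has the same form above the take point, with $x$ set by the remote volatility. Zero remote volatility gives $x=1$. If only one double remains to be played, the formula is exact with $x=0$.

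I use only the fact that $X_t$ is a uniformly integrable martingale. Its jumps may be large, skewed and dependent on the whole history. Since the opponent can pass, doubling pays

$$D(X)=\min(X,1),$$

and the cash point is $X=1$. For constants $0\le b<a<1$ put

$$\Phi(X)=1+\min\big(a(X-1),\,b(X-1)\big),\qquad N=\frac1{a-b}>1.$$

The player has access to the cube for a **spell** of turns $0,\dots,T$, where $T$ is an almost surely finite stopping time. If he doubles at a turn $\tau\le T$ he receives $D(X_\tau)$. If he never doubles ($\tau=\infty$) he receives an amount $Z$, known at turn $T$, with

$$D(X_T)\le Z\le\Phi(X_T).$$

Allowing a double at turn $T$ is only a convenience, since it never gains anything.

Suppose a win is worth $W\ge1$ points and a loss costs $L\ge1$. With the following slopes, $\Phi$ is the player's equity when $X$ moves continuously, and $Z=\Phi(X_T)$. In both cases $b=(W-1)/(2W-1)$.

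- **Redouble.** Here $a=(L+1)/(2L+1+x)$. For $x=1$ this gives $a=1/2$ and $N=4W-2$.
- **Initial double, zero remote volatility.** The opponent cashes at the take point $X=-2$. This gives $a=2/3$ and $N=(6W-3)/(W+1)$.

If gammon rates change during the game, the inequalities for $Z$ still hold with the slopes for $W=L=3$.

The **waste** of a strategy is

$$w=\Phi(X_0)-\mathbb E[\text{payoff}].$$

Let $w^*$ be its infimum over all stopping times. This is the waste of a player who knows the law of the game but not the future dice.

Write $\mathbb E_t$ for expectation given the game up to turn $t$. Define the **gap** and the **market loss** by

$$g_t=\Phi(X_t)-D(X_t),\qquad m_t=D(X_t)-\mathbb E_tD(X_{t+1})\quad(t<T),$$

and set $m_T=N(\Phi(X_T)-Z)$. For $t<T$, $m_t$ is the expected overshoot of the next jump past the cash point. Appendix 1 shows that

$$w=\mathbb E\sum_{t\le T}\Big(g_t\,1_{\tau=t}+\frac{m_t}{N}\,1_{\tau>t}\Big).\tag{1}$$

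All the terms are nonnegative, so it is optimal to double as soon as $g_t=0$. I assume every strategy does so. Before that time, define the **pressure**

$$\lambda_t=\frac{m_t}{Ng_t},$$

and call a turn **risky** if its pressure is positive.

## 2. Doubling from local information

*The best local rule*

A **rule of depth $k$** sees, at each turn, the current value of $X$ and the tree of its possible values and probabilities for the next $k$ turns, including any final payoffs. It may remember what it has seen and use private random numbers. It has **ratio $R$** on a class of games if $w\le Rw^*$ in each of them.

For $n\ge1$ define

$$R_n=\left[1-\left(\frac{N-N^{1/n}}{N-1}\right)^{n}\right]^{-1},\qquad R_\infty=\lim_{n\to\infty}R_n=\frac1{1-N^{-1/(N-1)}}.$$

**Theorem 1.** *Fix $1\le n\le\infty$, and consider the games of Section 1 with at most $n$ risky turns on every path.*

*(a) The following rule of depth one has ratio $R_n$. Draw $U$ uniformly from $(0,1)$ at the start of the spell, and double at the first turn $t$ with*

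$$\prod_{s\le t}(1-\lambda_s)^+\le\frac{R_n-1}{R_n-1+U}.$$

*(b) No rule of any fixed depth has a smaller ratio, even if every jump is a fair coin flip $\pm\alpha_t$, with $\alpha_t\ge0$ known at turn $t$. For $n=\infty$ the same holds if every jump is double-exponential with volatility $\alpha_t\ge0$, with equity extrapolated linearly past the endpoints as in Higgins(3).*

For a gammonless redouble with $x=1$, the pressure is

$$\lambda_t=\frac{\mathbb E_t(P_{t+1}-0.8)^+}{0.8-P_t}.$$

The rule for $n=\infty$ keeps a running product of the numbers $1-\lambda_t$ and redoubles when it falls to $1/(1+U)$.

The table gives some values of the optimal ratio.

| Decision | $N$ | $R_2$ | $R_5$ | $R_\infty$ |
|---|---|---|---|---|
| Initial double, no gammons, $x=1$ | 3/2 | 1.43 | 1.66 | 9/5 |
| Redouble, no gammons, $x=1$ | 2 | 1.52 | 1.81 | 2 |
| Redouble, $W=L=1.27$, $x=0.7$ | 2.78 | 1.64 | 2.02 | 2.29 |
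| Redouble, arbitrary changing gammon rates, $x=1$ | 10 | 2.37 | 3.50 | 4.43 |

*What a local rule needs*

The rule above uses randomization, memory and the market loss. The next result measures what each contributes. Call a rule **memoryless** if its probability of doubling depends only on what it sees at the current turn.

**Theorem 2.** *Consider rules of depth one on all the games of Section 1.*

*(a) The best ratio of a deterministic rule is $N+1$. It is attained by doubling at the first $t$ with $\prod_{s\le t}(1+(N-1)\lambda_s)>N$.*

*(b) The best ratio of a memoryless rule is $N+1$. It is attained by doubling with probability $\min(1,m_t/g_t)$ at each turn.*

*(c) No deterministic memoryless rule has a finite ratio.*

*(d) No rule that sees only the history of $X_t$ and of the jump volatility $\mathbb E_t|X_{t+1}-X_t|$ has a finite ratio.*

*The lower bounds in (a)–(c) hold for coin-flip jumps, and (d) holds for symmetric jumps.*

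*A complete money game*

The rule also gives a guarantee that needs no formula for the equity after a double. Take any money game of bounded length in which checker play does not depend on the cube. Suppose its cubeless result $C$ satisfies $|C|\ge1$ and $C\le W$. As in Higgins's equations, the opponent decides first when the cube is centered, and a jump separates consecutive doubles.

Define $X_t=2C_t-(1-P_t)$. Write $\Phi_C$ and $\Phi_O$ for $\Phi$ with $a=2/3$ and $a=1/2$; these apply when the cube is centered and when the player owns it. A centered spell ends if the opponent doubles, with $Z=\Phi_C(X_T)$. A spell that lasts to the end of the game has $Z=\min(C,\Phi(X_T))$.

**Theorem 3.** *In such a game, let the player take exactly when $X_t\ge-2$ and use the rule of Theorem 1, with $n=\infty$, afresh in each spell. Against any opponent who cannot see his random numbers, his expected score is at least*

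$$\Phi_C(X_0)-\mathbb E\sum_i R^{(i)}V_i\,w_i^*.$$

*Here $V_i$ is the cube value in spell $i$, $w_i^*$ is the least possible waste in that spell, and $R^{(i)}$ is its value of $R_\infty$.*

In an even game, with $C_0=0$ and $P_0=1/2$, the first term is zero.

## 3. Connection to earlier models

*The models of Higgins and Janowski*

The constant $N$ is implicit in Higgins's linear approximation. With $x=1$, a jump of volatility $\alpha_l$ in $P$, made from the cash point, has market loss $m=(W+L+\frac12)\alpha_l$. His estimates of the owned and centered equities at that point both equal $1-m/N$, with the two values of $N$ from Section 1.

Away from the cash point, volatility no longer determines the market loss. Theorem 2(d) shows that the difference can cost an unbounded factor. If the shape of the jump is known, volatility does determine the market loss, and Theorem 1 can be used. Even then, Theorem 2(c) applies to every doubling point computed from the current volatility alone.

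For a redouble below the cash point with $x=1$, a waste of $w$ corresponds to a Janowski index $1-2w/P_0$ for the player. The ratios above therefore compare distances of that index from 1.

The proof also gives a way to estimate the index without backward induction. Appendix 1 defines an average $\Omega$ over forward simulations of the game and shows that $\Omega\le w^*\le R_\infty\Omega$.

*Renting and buying*

In (1) the player pays a rent $m_t/N$ for waiting and a price $g_t$ for doubling. With a fixed price this is the ski rental problem, whose optimal randomized ratio is $e/(e-1)$, by Karlin et al.(6) El-Yaniv, Kaniel and Linial(7) added an interest rate.

The closest result I know is that of Ma and Tzamos(8). They allow the price to be an unknown supermartingale, and obtain ratio $e/(e-1)$ with randomization and 2 without. Here the price is a submartingale: every unit of rent raises its mean by $N-1$. Their constants are the limits of $R_\infty$ and $N+1$ as $N\downarrow1$, and Theorems 1 and 2 show that they cannot be attained for any $N>1$.

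From this literature I borrow the random threshold on accumulated rent-to-price ratios, and the device of spending exactly $R$ times the rent(6,8,9). Changing measure to simplify a stopping problem follows Beibel and Lerche(10). The averaging argument in Appendix 2 is Yao's(11).

## 4. Conclusions

When the double/take equity is an observed martingale, one turn of lookahead keeps waste within the factor $R_\infty$ of best play, however the later jumps behave. Deeper search of fixed depth does not improve the worst case. The statistic that achieves this is the market loss divided by the gap, accumulated over the turns on which the player has waited.

These are worst-case ratios. The games that attain them start near the cash point and change volatility abruptly. I have not tested the rule in a bot, and do not claim that it beats a model tuned to real backgammon.

## Appendix 1: the upper bounds

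*Reduction to a single path*

The function $\Phi-D/N$ is affine. So for $t<T$,

$$\mathbb E_t\Phi(X_{t+1})=\Phi(X_t)-\frac{m_t}N,\qquad \mathbb E_tg_{t+1}=g_t+\frac{N-1}N\,m_t.\tag{2}$$

Sum the first identity up to $\tau\wedge T$. Uniform integrability and monotone convergence give

$$\Phi(X_0)-\mathbb E\,\Phi(X_{\tau\wedge T})=\mathbb E\sum_{t<\tau\wedge T}\frac{m_t}N.$$

The payoff falls short of $\Phi(X_{\tau\wedge T})$ by $g_\tau$ if $\tau\le T$, and by $m_T/N$ otherwise. This proves (1).

Assume $g_0>0$, since otherwise nothing is wasted. If the gap reaches zero, end the spell there, with $Z=\Phi(X_T)$ and $\lambda_T=0$. This changes no waste. Define

$$G_t=\prod_{s<t}\big(1+(N-1)\lambda_s\big),\qquad u_t=\sum_{s<t}\lambda_sG_s=\frac{G_t-1}{N-1},\qquad u=u_{T+1}.$$

**Lemma.** *The formula $dQ=g_T/(g_0G_T)\,d\mathbb P$ defines a probability measure. Every strategy has $w=g_0\,\mathbb E^Qc$, where the cost $c$ is*

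$$c=\sum_{t\le T}G_t\big(1_{\tau=t}+\lambda_t1_{\tau>t}\big)=\begin{cases}1+Nu_\tau,&\tau\le T,\\ u,&\tau=\infty.\end{cases}\tag{3}$$

*Proof.* By (2), $M_t=g_{t\wedge T}/(g_0G_{t\wedge T})$ is a nonnegative martingale with $M_0=1$. It is uniformly integrable because $M_t\le|X_{t\wedge T}-1|/g_0$. Hence $Q$ is a probability measure, and

$$\mathbb E[g_tY]=g_0\,\mathbb E^Q[G_tY]$$

for every $Y\ge0$ that is known at turn $t$ and vanishes when $T<t$. Applying this to each term of (1) gives the sum in (3). The second form follows from $u_t+G_t=1+Nu_t$. ∎

The measure $Q$ does not depend on the strategy, and the player's random numbers remain independent of the game under it. Always $c\ge\min(1,u)$. Doubling at once costs 1, and never doubling costs $u$. Therefore

$$\Omega:=g_0\,\mathbb E^Q\min(1,u)\ \le\ w^*\ \le\ g_0\min(1,\mathbb E^Qu).\tag{4}$$

Under the original measure, $\Omega=\mathbb E[g_T\min(1,u)/G_T]$.

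Now fix a path. Let $S_t$ be the probability, over the rule's random numbers, that it has not doubled before turn $t$. Its mean cost on the path is

$$\bar c=\sum_{t\le T}G_t\,(S_t-S_{t+1}+\lambda_tS_{t+1}).\tag{5}$$

If $\bar c\le R\min(1,u)$ on every path, then $w\le R\Omega\le Rw^*$.

*Proof of Theorem 1(a)*

For $n=1$ the rule doubles at the only risky turn exactly when its pressure is at least 1. So $\bar c=\min(1,u)$.

For $n\ge2$ write $R=R_n$, $\theta=1-1/R>0$, and

$$H_t=\max\Big(\theta,\ \prod_{s<t}(1-\lambda_s)^+\Big).$$

The definition of the rule gives $S_t=R-(R-1)/H_t$. Define $\mu_t$ by $H_{t+1}=(1-\mu_t)H_t$. Then $0\le\mu_t\le\lambda_t$. Moreover $\mu_t=\lambda_t$ when $S_{t+1}>0$, and $\mu_t=0$ when $S_t=0$.

From $R-S_t=(1-\mu_t)(R-S_{t+1})$ we get

$$S_t-S_{t+1}+\lambda_tS_{t+1}=R\mu_t.$$

By (5), $\bar c=R\sum_tG_t\mu_t\le Ru$.

It remains to show that $\sum_tG_t\mu_t\le1$. If $\mu_t>0$, then $\mu_s=\lambda_s$ for all $s<t$. So the sum telescopes:

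$$1+(N-1)\sum_tG_t\mu_t=\prod_t\big(1+(N-1)\mu_t\big).\tag{6}$$

We must bound this product by $N$, using $\prod_t(1-\mu_t)\ge\theta$.

For finite $n$, put $\ell=(N^{1/n}-1)/(N-1)$, so that $\theta=(1-\ell)^n$. At most $n$ of the $\mu_t$ are nonzero. Let $\bar\mu=\frac1n\sum_t\mu_t$. The arithmetic-geometric mean inequality gives $(1-\bar\mu)^n\ge\theta$, so $\bar\mu\le\ell$. The same inequality bounds (6) by $(1+(N-1)\ell)^n=N$.

For $n=\infty$ we have $\sum_t\mu_t\le-\log\theta=\log N/(N-1)$. So (6) is at most $\exp\big((N-1)\sum_t\mu_t\big)\le N$. ∎

*The rules in Theorem 2*

The deterministic rule doubles at the first $t$ with $u_{t+1}>1$. If it does so, then $u>1$ and $c=1+Nu_\tau\le N+1$. Otherwise $c=u\le1$.

The memoryless rule doubles with probability $h_t=\min(1,N\lambda_t)$. Term $t$ of (5) is

$$G_tS_t\big(h_t+(1-h_t)\lambda_t\big)\le(N+1)\,G_tS_t\min(1,\lambda_t).$$

This gives $\bar c\le(N+1)u$. We also have

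$$G_tS_t\min(1,\lambda_t)\le G_tS_t-G_{t+1}S_{t+1}.$$

This is clear when $h_t=1$. When $h_t<1$ it follows from

$$1-\big(1+(N-1)\lambda_t\big)(1-N\lambda_t)=\lambda_t+N(N-1)\lambda_t^2.$$

Summing over $t$ gives $\bar c\le N+1$. ∎

*Proof of Theorem 3*

Give a position with cube value $V$ the potential $V\Phi_C(X)$, $V\Phi_O(X)$ or $VX/2$, according as the cube is centered, the player's or the opponent's. Give a finished game its score. The game has bounded length, so all sums below are finite.

While the opponent owns the cube, the potential is a martingale. If the game is then played out, $X$ ends at $2C$ or $2C-1$, so $C\ge X/2$ and the potential does not fall.

If the opponent doubles, the take rule makes the new potential $V\max(2\Phi_O(X),-1)$. This is at least the old potential. For $X\le1$ we have $2\Phi_O(X)=X+1$, and both $X/2$ and $\Phi_C(X)=(2X+1)/3$ are convex combinations of $X+1$ and $-1$. For $1\le X\le2W$ we have $\Phi_O(X)=\Phi_C(X)\ge X/2>0$.

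If the player doubles, the potential becomes $VX$ or $V$, so it is at least $VD(X)$. If his spell ends without his doubling, it becomes at least $VZ$. The condition $D(X_T)\le Z\le\Phi(X_T)$ holds because $C\ge D(X)$ at the end of the game.

So the expected potential falls only during the player's spells, and in spell $i$ by at most $V_i$ times his waste. Theorem 1(a) bounds that waste by $R^{(i)}w_i^*$. The forced wait after a take adds the same nonnegative term to the waste of every strategy, which preserves the bound. ∎

## Appendix 2: the lower bounds

*Test games*

Fix endpoints $X_-<1<X_+$ at which the spell ends with $Z=\Phi(X_T)$. In the backgammon examples $X_+=2W$, and $X_-$ is $-2L-x$ or $-2$. Start at $X_0=1-\delta$. The test games use three kinds of turn, each a fair coin flip $\pm\alpha$.

- A **rough** turn of pressure $\ell\in(0,1]$ has $\alpha=|X-1|+2N\ell g$. Its market loss is $(\alpha-|X-1|)/2=N\ell g$, as required.
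- An **idle** turn has $\alpha=0$.
- A **calm** turn has $\alpha$ equal to the distance from $X$ to $\{X_-,1,X_+\}$. It has zero pressure and lands in that set with probability at least $1/2$.

Every test game finishes with calm turns, so its spell ends almost surely. A rough turn multiplies $|X-1|$ by at most $2+2N$. I take $\delta$ small enough that the rough turns never reach an endpoint. If $b=0$ a rough turn can make the gap zero, but those paths have $Q$-probability zero.

*Proof of Theorem 1(b)*

The case $n=1$ is trivial, and $n=\infty$ follows from finite $n$ by taking a limit. So fix $2\le n<\infty$ and a rule of depth $k$. Put $\gamma=N^{1/n}$ and $\ell=(\gamma-1)/(N-1)$.

For $1\le j\le n$, let $\Gamma_j$ have $j$ rough turns, each followed by $k$ idle turns, and then calm turns. All rough turns have pressure $\ell$, except that the $n$th has pressure 1. By (4), in $\Gamma_j$,

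$$w^*/g_0\le\sum_{i<j}\ell\gamma^i.\tag{7}$$

For $j<n$ the right side is $u$, and for $j=n$ it is 1.

Up to the decision just before rough turn $i$, all the games $\Gamma_j$ with $j\ge i$ look the same to the rule, and their measures $Q$ agree. Let $s_i$ be their common $Q$-probability that the rule plays rough turn $i$ without having doubled. Put $s_0=1$. By (3), in $\Gamma_j$ we have $w/g_0\ge\sum_{i<j}\gamma^id_i$, where

$$d_i=s_i-(1-\ell)s_{i+1}\quad(i<n-1),\qquad d_{n-1}=s_{n-1}.$$

Choose $j$ at random, with $\Pr(j>i)=((1-\ell)/\gamma)^i$ for $0\le i<n$. The average of $w/g_0$ is at least the telescoping sum

$$\sum_{i<n}(1-\ell)^id_i=s_0=1.$$

By (7), the average of $w^*/g_0$ is at most

$$\sum_{i<n}\ell(1-\ell)^i=1-(1-\ell)^n=1/R_n.$$

So the rule's ratio is at least $R_n$.

For double-exponential jumps, end the spell when $X$ leaves $(X_-,X_+)$, with $Z=\Phi(X_T)$. A jump of volatility $\alpha$ has market loss $\frac\alpha2e^{-|X-1|/\alpha}$, which increases continuously from 0 to infinity. So a rough turn of any pressure exists. Its volatility is $|X-1|$ times a constant that depends only on the pressure and the sign of $X-1$.

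By scaling, the $Q$-probability of leaving the interval during the rough turns tends to zero with $\delta$. Such exits reduce the lower bounds for $w/g_0$ by at most $N$ times that probability.

Replace the calm turns by jumps of constant volatility $\delta^2$. In that phase, doubling at the first crossing of $X=1$ wastes at most the mean overshoot, which is $\delta^2$. Since $g_0=(1-a)\delta$, this adds $O(\delta)$ to (7). Letting $\delta\to0$ and then $n\to\infty$ gives the bound $R_\infty$. ∎

*The lower bounds in Theorem 2(a)–(c)*

Suppose a rule of depth one has a finite ratio $R$. Fix $0<\ell<1/(R+1)$ and put $\gamma=1+(N-1)\ell$. The **long game** has $K$ rough turns of pressure $\ell$, then one of pressure 1, then calm turns. Let $\tau$ be the rule's doubling time in it. For $j\le K$ put

$$s_j=Q(\tau\ge j),\qquad v_j=\mathbb E^Qu_{\tau\wedge j}=\ell\sum_{i<j}\gamma^is_{i+1}.$$

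Since $u_{K+1}=1+Nu_K$, the cost is at least $1+Nu_{\tau\wedge K}$. Also $w^*\le g_0$. Hence

$$v_K\le\frac{R-1}N.\tag{8}$$

Suppose first that the rule is memoryless. At any of the first $K$ turns, its doubling probability $h$ is the same as in a game that starts there, has that one rough turn, and is then calm. In that game (3) and (4) force $h+(1-h)\ell\le R\ell$. So

$$1-h\ge\rho:=\frac{1-R\ell}{1-\ell}>0.$$

If the rule is also deterministic, then $h=0$ and every $s_j=1$. This contradicts (8) for large $K$ and proves (c).

In general $s_j\ge\rho^j$. Letting $K\to\infty$ in (8) gives $\gamma\rho<1$ and

$$(R-1)(1-\gamma\rho)\ge N\ell\rho.$$

Now $1-\gamma\rho=(R-N)\ell+O(\ell^2)$. Dividing by $\ell$ and letting $\ell\to0$ gives

$$(R-1)(R-N)\ge N.\tag{9}$$

This says $R\ge N+1$, which proves (b).

Suppose instead that the rule is deterministic. By (8), $\sum_{j=1}^K\gamma^js_j$ is bounded independently of $K$. So for large $K$ there is a $j$ with $1\le j\le K$ and $\gamma^js_j\le\ell$.

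Build a new game that copies the long game for $\min(\tau+1,j)$ turns and is then calm. This is possible because $\tau$ is a stopping time determined by the path. If $\tau<j$, the rule still doubles at $\tau$. Otherwise its cost is at least $u_j=1+Nu_j-\gamma^j$. Its mean cost is therefore at least $1+Nv_j-\ell$.

Never doubling has mean cost at most $\ell+\gamma v_j$, because $u_{i+1}=\ell+\gamma u_i$ on these rough turns. Comparing the two costs gives

$$0<1-(R+1)\ell\le(R\gamma-N)v_j.$$

Thus $R\gamma>N$, and by (8) the right side is at most $(R\gamma-N)(R-1)/N$. Letting $\ell\to0$ gives (9) again and proves (a). ∎

*Proof of Theorem 2(d)*

Fix $\beta>0$ with $2\beta<\min(1-X_-,X_+-1)$, and take $\delta<\beta$. Consider two games in which $X$ stays at $1-\delta$ until it first moves, after which the turns are calm.

- In the first, it moves by $\pm\delta$ with total probability $1/2$ at each turn.
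- In the second, it moves by $\pm\beta$ with total probability $\delta/(2\beta)$ at each turn.

The two signs are equally likely. Until the first move, both games have jump volatility $\delta/2$.

In the first game $w^*=0$, and every finite wait has positive probability. So a rule with a finite ratio almost surely does not double before the first move. It sees the same history in the second game and waits there too. By (1) it then wastes at least $(\beta-\delta)/(2N)$, while $w^*\le g_0\le\delta$. Letting $\delta\to0$ gives a contradiction. ∎
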